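# Sharp conditions on the penalty schedule in primal-dual optimization by continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual continuation algorithm of Loris and Rebegoldi changes its two penalty parameters at every step. It is known to converge when their deviations from the limit values are summable. We determine how far this hypothesis can be relaxed when the parameters approach their limit monotonically along a line, at a distance proportional to $\varepsilon_n$, and the limit problem has a nonempty bounded set of primal-dual solutions. For general convex data it cannot be relaxed at all. For semialgebraic convex data the answer depends only on $\kappa=\inf\{t>0:\sum_n\varepsilon_n^t<\infty\}$: the primal iterates converge on every such problem if and only if $\kappa\le1$ or $\kappa=\infty$. Thus the schedules $1/n$ and $1/\log n$ always work in this class, while each schedule $n^{-\theta}$ with $0<\theta<1$ fails on a problem with three unknowns. In these examples the intermediate problems have unique minimizers, which converge, but the iterates keep rotating. The same happens for a least squares problem with a group lasso penalty and two second-order cone constraints, when $\varepsilon_n$ is a small multiple of $n^{-1/3}$.

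*Keywords:* primal-dual algorithm, continuation, semialgebraic optimization, inexact proximal step, counterexample

## 1. Introduction

This paper is concerned with the convex problem
$$\min_{u\in\mathbb R^d}\ f(u)+\lambda g(u)+\mu h(Au)\tag{1}$$
under these standing assumptions:

- $f:\mathbb R^d\to\mathbb R$ is convex and its gradient is $L$-Lipschitz, with $L>0$;
- $g$ and $h$ are proper closed convex functions on $\mathbb R^d$ and $\mathbb R^{d'}$;
- $A:\mathbb R^d\to\mathbb R^{d'}$ is linear and $\lambda,\mu>0$;
- the Lagrangian $f(u)+\lambda g(u)+\mu\langle Au,v\rangle-\mu h^*(v)$ has a nonempty bounded set of saddle points.

The last assumption holds, for instance, if the cost function is proper and coercive and $h$ is finite and Lipschitz. We call the problem *semialgebraic* if $f$, $g$ and $h$ have semialgebraic epigraphs. This class includes least squares terms, total variation, the $\ell_1$, group and nuclear norms, and second-order cone constraints.

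To approximate the minimizers for many values of $(\lambda,\mu)$ in one run, Loris and Rebegoldi [1] let the parameters move inside the method of Condat and Vũ [2, 3]:
$$\begin{cases}u_{n+1}=\operatorname{prox}_{\alpha\lambda_ng}\big(u_n-\alpha\nabla f(u_n)-\alpha\mu_nA^Tv_n\big),\\ v_{n+1}=\operatorname{prox}_{(\beta/\mu_n)h^*}\big(v_n+(\beta/\mu_n)A(2u_{n+1}-u_n)\big).\end{cases}\tag{2}$$
The step lengths $\alpha,\beta>0$ satisfy
$$\beta\|A\|^2<1/\alpha-L/2.\tag{3}$$
They prove that $u_n$ converges to a minimizer of (1) if $\sum_n(|\lambda_n-\lambda|+|\mu_n-\mu|)<\infty$ [1, Theorem 3.5]. Their proof uses the existence of a saddle point, but not boundedness of the set of saddle points. The case without $h$ was treated in [4].

Continuation calls for slowly moving parameters, whereas summability forces them to settle quickly. We ask how much slower they may be. Throughout, a *schedule* is a sequence of positive pairs
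$$(\lambda_n,\mu_n)=(\lambda+a\varepsilon_n,\ \mu+b\varepsilon_n),\qquad(a,b)\ne(0,0),\tag{4}$$
where $\varepsilon_n>0$ is non-increasing and tends to $0$. Its exponent of convergence is
$$\kappa=\inf\Big\{t>0:\sum_n\varepsilon_n^t<\infty\Big\}\in[0,\infty].$$
A schedule is *safe* for a class of problems if $u_n$ converges to a minimizer for every problem in the class, all step lengths satisfying (3), and every starting point.

Our main result, Theorem 5.4, identifies the safe schedules.

- For the class of all problems (1), a schedule is safe if and only if $\sum_n\varepsilon_n<\infty$.
- For the semialgebraic problems, it is safe if and only if $\kappa\le1$ or $\kappa=\infty$.

In the semialgebraic case, fast schedules and very slow schedules are therefore both safe, and every schedule in between is unsafe. We also relate the threshold to the Pareto frontier. A semialgebraic problem has an order $r>1$, determined by its frontier, and $\sum_n\varepsilon_n^r<\infty$ implies convergence. For no rational $r>1$ can this exponent be increased.

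The semialgebraic counterexamples have well-behaved regularization paths: the intermediate minimizers are unique and converge. Every cluster point of the iterates also solves (1). The failure comes from the primal-dual structure. The limit problem has a segment of primal solutions and a segment of dual solutions. Moving the parameters tilts these segments, so that $A$ couples them weakly, and the iterates rotate. The total angle of rotation can be infinite while the total damping is finite.

The positive results adapt ideas from the theory of diagonal methods. Comparison with a solution path of finite length goes back to Attouch and Cominetti [5]. Selection of a minimizer by a slowly vanishing term, and summability conditions of the type used in Theorem 3.3, are due to Cabot [6] and to Attouch and Czarnecki [7]. See [8] for recent results on gradient-type methods.

Earlier negative results have other causes. The non-convergent Tikhonov trajectory of Cominetti, Peypouquet and Sorin [9] uses a parameter of unbounded variation. The examples of Gilbert, Gonzaga and Karas [10] and of Bolte and Pauwels [11] use convex functions with infinitely many oscillations, an idea that we borrow in Section 5.3. Tao [12] recently showed that a variable-smoothing splitting method with a non-summable schedule can fail to converge, using a Whitney extension in a nonconvex setting. We know of no earlier example with convex semialgebraic data and a monotone schedule, and of no earlier characterization of the safe schedules.

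Section 2 describes the solution sets and the Pareto frontier near the limit parameters. Section 3 proves the convergence results. Section 4 gives a criterion for persistent rotation, based on inexact proximal evaluations in the sense of [13, 14]. Section 5 contains the counterexamples.

We end with notation. The Euclidean norm is $\|\cdot\|$, and $\|z\|_M^2=\langle z,Mz\rangle$. We write $z_n=(u_n,v_n)$. For $\delta\ge0$,
$$\partial_\delta\phi(u)=\{\xi:\ \phi(u')\ge\phi(u)+\langle\xi,u'-u\rangle-\delta\ \text{ for all }u'\}.$$
For proper closed convex $\phi$, one has $\xi\in\partial_\delta\phi(u)$ if and only if $u\in\partial_\delta\phi^*(\xi)$. The letters $c,C$ denote positive constants that may change from line to line.

We use three standard facts about semialgebraic functions [15]. Anything defined from semialgebraic data by a first-order formula is semialgebraic. A semialgebraic function on an interval $(0,t_0)$ is monotone near $0$. Such a function either vanishes near $0$ or is asymptotic to a nonzero multiple of a rational power.

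## 2. The solution sets and the Pareto frontier

For $0\le\varepsilon\le\varepsilon_0$ put $\lambda(\varepsilon)=\lambda+a\varepsilon$ and $\mu(\varepsilon)=\mu+b\varepsilon$. Let $F_\varepsilon$ be the cost function with these parameters, and let $V(\varepsilon)=\inf F_\varepsilon$. On the domain of $F_0$,
$$F_\varepsilon=F_0+\varepsilon\psi,\qquad\psi(u)=ag(u)+bh(Au).$$

Let $T_\varepsilon$ denote one step of (2) with these parameters, so that $z_{n+1}=T_{\varepsilon_n}z_n$. The map $(\varepsilon,z)\mapsto T_\varepsilon z$ is continuous. The fixed points of $T_\varepsilon$ form the closed convex set $Z_\varepsilon$ of saddle points, characterized by
$$\nabla f(u)+\lambda(\varepsilon)\xi+\mu(\varepsilon)A^Tv=0,\qquad\xi\in\partial g(u),\quad v\in\partial h(Au).\tag{5}$$
We write $Z_0=S\times D$, where $S$ is the set of minimizers of (1).

As in [1], distances are measured with the matrices
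$$M(\varepsilon)=\begin{pmatrix}(\alpha\mu(\varepsilon))^{-1}I&-A^T\\-A&\beta^{-1}\mu(\varepsilon)I\end{pmatrix},\qquad M_n=M(\varepsilon_n),\quad M=M(0).$$
Fix $L'>L$ such that (3) still holds with $L'$. By Young's inequality (compare [1, Lemma 3.4]), for $z=(u,v)$,
$$\|z\|_{M(\varepsilon)}^2-\frac{L'}{2\mu(\varepsilon)}\|u\|^2\ge c\|z\|^2,\qquad\|z\|_{M_{n+1}}^2\le(1+C|\mu_{n+1}-\mu_n|)\|z\|_{M_n}^2.\tag{6}$$
These constants depend only on $\alpha,\beta,L,\|A\|,\mu$ and $\mu_0$. We call such constants *structural*. Note that $\sum_n|\mu_{n+1}-\mu_n|=|\mu_0-\mu|$.

**Theorem 2.1.** *For a semialgebraic problem the following statements hold.*

1. *The set $Z_\varepsilon$ is nonempty for small $\varepsilon$. The set $Z_*$ of all limits of sequences $y_k\in Z_{t_k}$ with $0<t_k\to0$ is a nonempty closed subset of $Z_0$.*
2. *Every point of $Z_*$ is the limit, as $\varepsilon\downarrow0$, of a curve $z(\varepsilon)=(u(\varepsilon),v(\varepsilon))\in Z_\varepsilon$ whose coordinates are monotone near $0$.*
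3. *Let $\hat z=(\hat u,\hat v)\in Z_0$, let $\hat\xi$ be the corresponding vector in (5), and put $\chi(\hat z)=a\hat\xi+bA^T\hat v$. Then for all $u\in S$,*
$$h(Au)-h(A\hat u)=\langle\hat v,A(u-\hat u)\rangle,\qquad\psi(u)-\psi(\hat u)=\langle\chi(\hat z),u-\hat u\rangle.\tag{7}$$
*In particular, $\psi$ attains its minimum $\psi_*$ over $S$ on a compact convex set $\hat S$.*
4. *The function $\Delta(\varepsilon)=V(0)+\varepsilon\psi_*-V(\varepsilon)$ either vanishes near $0$ or satisfies $\Delta(\varepsilon)\sim C\varepsilon^r$ for a rational $r>1$.*

*Proof.* 1) Outside $Z_0$, the map $T_0$ strictly decreases the $M$-distance to $Z_0$. This is the error-free case of Lemma 3.1 below, whose proof does not use the present theorem. Hence $T_0$ maps the compact convex set $N=\{z:\operatorname{dist}_M(z,Z_0)\le1\}$ into its interior. For small $\varepsilon$ we get $T_\varepsilon N\subset N$, and Brouwer's theorem gives a point of $Z_\varepsilon\cap N$. Thus $Z_*\ne\emptyset$. It is closed by a diagonal argument, and it lies in $Z_0$ by continuity.

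2) Given $z_*\in Z_*$, let $z(\varepsilon)$ be its projection onto $Z_\varepsilon$. The coordinates of $z(\varepsilon)$ and the function $\|z(\varepsilon)-z_*\|$ are semialgebraic, hence monotone near $0$. The latter tends to $0$ along a sequence, so it tends to $0$.

3) Write the subgradient inequalities at $\hat u$ for $f$, $g$ and $h\circ A$, and add them with weights $1,\lambda,\mu$. By (5) the result is $F_0(u)\ge F_0(\hat u)$. For $u\in S$ this is an equality, so all three inequalities are equalities.

4) Let $\hat z\in\hat S\times D$. Then $\Delta(\varepsilon)=F_\varepsilon(\hat u)-V(\varepsilon)\ge0$, and $\varepsilon\chi(\hat z)\in\partial F_\varepsilon(\hat u)$. For a curve as in point 2, with $u(\varepsilon)\to u_*\in S$, it follows that
$$0\le\Delta(\varepsilon)/\varepsilon\le\langle\chi(\hat z),\hat u-u(\varepsilon)\rangle\longrightarrow\psi_*-\psi(u_*)\le0.$$
So the semialgebraic function $\Delta$ is $o(\varepsilon)$, which gives the claim. ∎

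We call $r$ the *order* of the problem in the direction $(a,b)$, and set $r=\infty$ if $\Delta$ vanishes near $0$. By [1, Theorem 2.1], the parameters $(\lambda(\varepsilon),\mu(\varepsilon))$ determine a supporting plane of the Pareto frontier. For $\hat u\in\hat S$, the number $\Delta(\varepsilon)$ is the height of the point $(g(\hat u),h(A\hat u),f(\hat u))$ above that plane. Since $\psi_*=V'(0+)$, the order is determined by $V$, and hence by the frontier.

## 3. Convergence for fast and for very slow schedules

All our arguments compare the iterates with a sequence that satisfies (2) approximately. A pair $\tilde z=(\tilde u,\tilde v)$, $\tilde z^+=(\tilde u^+,\tilde v^+)$ is a *step at level $\varepsilon$, with tolerance $\delta$ and residual $e=(e_u,e_v)$,* if
$$\begin{aligned}\mu(\varepsilon)e_u&\in\alpha^{-1}(\tilde u^+-\tilde u)+\partial_\delta f(\tilde u)+\partial_\delta(\lambda(\varepsilon)g)(\tilde u^+)+\mu(\varepsilon)A^T\tilde v,\\ e_v&\in\beta^{-1}\mu(\varepsilon)(\tilde v^+-\tilde v)+\partial_\delta h^*(\tilde v^+)-A(2\tilde u^+-\tilde u).\end{aligned}\tag{8}$$
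For $\delta=0$ and $e=0$ this says that $\tilde z^+=T_\varepsilon\tilde z$. The next two lemmas do not require semialgebraic data.

**Lemma 3.1.** *Let $z^+=T_\varepsilon z$, let $(\tilde z,\tilde z^+)$ satisfy (8), and put $X=z-\tilde z$ and $X^+=z^+-\tilde z^+$. Then, with structural constants,*
$$\|X^+\|_{M(\varepsilon)}^2+c\|X^+-X\|^2\le\|X\|_{M(\varepsilon)}^2-2\langle e,X^+\rangle+C\delta.\tag{9}$$

*Proof.* Subtract (8) from the corresponding exact relations for $(z,z^+)$. This gives
$$-e=M(\varepsilon)(X^+-X)+\big(\mu(\varepsilon)^{-1}(\gamma_f+\gamma_g)+A^TX_v^+,\ \gamma_h-AX_u^+\big).\tag{10}$$
Here $\gamma_f,\gamma_g,\gamma_h$ are the differences between the exact and the approximate subgradients of $f$, $\lambda(\varepsilon)g$ and $h^*$. The definition of $\partial_\delta$ yields $\langle\gamma_g,X_u^+\rangle\ge-\delta$ and $\langle\gamma_h,X_v^+\rangle\ge-\delta$.

Write $\gamma_f=\nabla f(u)-\xi$ with $\xi\in\partial_\delta f(\tilde u)$. The function $f-\langle\xi,\cdot\rangle$ is bounded below by its value at $\tilde u$ minus $\delta$. Applying the descent lemma to it at any point $y$, we obtain
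$$f(y)\ge f(\tilde u)+\langle\xi,y-\tilde u\rangle+\tfrac1{2L}\|\nabla f(y)-\xi\|^2-\delta.$$
Taking $y=\tilde u$ shows that $\|\nabla f(\tilde u)-\xi\|^2\le2L\delta$. Now take $y=u$, and add the exact version of the inequality with $u$ and $\tilde u$ exchanged. With Young's inequality this gives
$$\langle\gamma_f,X_u\rangle\ge\tfrac1{2L}\big(\|\gamma_f\|^2+\|\nabla f(u)-\nabla f(\tilde u)\|^2\big)-\delta\ge\tfrac1{L'}\|\gamma_f\|^2-C\delta.$$
Consequently $\langle\gamma_f,X_u^+\rangle\ge-\frac{L'}4\|X_u^+-X_u\|^2-C\delta$.

Take the inner product of (10) with $2X^+$. The contributions of $A^TX_v^+$ and $-AX_u^+$ cancel, and
$$2\langle M(\varepsilon)(X^+-X),X^+\rangle=\|X^+\|_{M(\varepsilon)}^2-\|X\|_{M(\varepsilon)}^2+\|X^+-X\|_{M(\varepsilon)}^2.$$
Inequality (9) now follows from (6). ∎

**Lemma 3.2.** *Let $(\tilde z_n,\tilde z_n^+)$ be steps at the levels $\varepsilon_n$, with tolerances $\delta_n$ and residuals $e_n$. Suppose that*
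$$\sigma_n=\delta_n+\|e_n\|+\|\tilde z_{n+1}-\tilde z_n^+\|$$
*has a finite sum $\Sigma$. Then $\|z_n-\tilde z_n\|_M$ converges, and the numbers $H_n=\|(z_{n+1}-z_n)-(\tilde z_n^+-\tilde z_n)\|$ are square summable. If $\Sigma\le1$, then with a structural constant*
$$\sup_n\|z_n-\tilde z_n\|^2\le C\big(\|z_0-\tilde z_0\|^2+\Sigma\big).\tag{11}$$

*Proof.* After discarding finitely many terms we may assume $\Sigma\le1$. Put $E_n=\|z_n-\tilde z_n\|_{M_n}$ and $P_n=\|z_{n+1}-\tilde z_n^+\|_{M_n}$. Lemma 3.1 and the triangle inequality give
$$P_n^2+cH_n^2\le E_n^2+C\sigma_n(1+P_n),\qquad\|z_{n+1}-\tilde z_{n+1}\|_{M_n}^2\le P_n^2+C\sigma_n(1+P_n).$$
The first inequality implies $P_n\le E_n+C$, so $1+P_n\le C(1+E_n^2)$. Together with (6),
$$E_{n+1}^2+cH_n^2\le\big(1+C\sigma_n+C|\mu_{n+1}-\mu_n|\big)E_n^2+C\sigma_n.$$
Iterating proves (11). Since $E_n$ is then bounded, the right side is $E_n^2$ plus a summable sequence. Hence $E_n$ converges and $\sum_nH_n^2<\infty$. Finally, $M_n\to M$. ∎

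**Theorem 3.3.** *Run algorithm (2) with a schedule (4) on a semialgebraic problem of order $r$.*

1. *The sequence $z_n$ is bounded and its cluster points lie in $Z_0$.*
2. *If $\kappa=\infty$, then $z_n$ converges.*
3. *If $\sum_n\varepsilon_n=\infty$, then all cluster points lie in $\hat Z=\hat S\times D$.*
4. *If $r=\infty$ or $\sum_n\varepsilon_n^r<\infty$, then $u_n$ converges. In particular, this holds whenever $\kappa\le1$.*

*Proof.* We discard finitely many iterations whenever $\varepsilon_n$ has to be small.

1) Let $z_*=(u_*,v_*)\in Z_*$, and let $z(\varepsilon)$ be its curve from Theorem 2.1. The pairs $\tilde z_n=\tilde z_n^+=z(\varepsilon_n)$ are exact steps. Since $\varepsilon_n$ and the coordinates of the curve are monotone, $\sum_n\|\tilde z_{n+1}-\tilde z_n\|<\infty$. Lemma 3.2 shows that
$$\|z_n-z_*\|_M\text{ converges for every }z_*\in Z_*,\qquad\sum_n\|z_{n+1}-z_n\|^2<\infty.\tag{12}$$
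So $z_n$ is bounded, and by continuity its cluster points are fixed by $T_0$.

2) By (12), it suffices to find one cluster point in $Z_*$. Suppose there is none. The cluster set is compact, so a tail of $z_n$ lies in a finite union $B$ of closed balls disjoint from $Z_*$. The function
$$\rho(\varepsilon)=\min_{z\in B}\|T_\varepsilon z-z\|$$
is semialgebraic. It is positive for small $\varepsilon>0$, because otherwise $B$ would meet $Z_*$. Hence $\rho(\varepsilon)\ge c\varepsilon^N$ near $0$ for some $N>0$. Now (12) gives $\sum_n\varepsilon_n^{2N}<\infty$, contradicting $\kappa=\infty$.

3) For $\hat z\in Z_0$, the pair $(\hat z,\hat z)$ is a step at level $\varepsilon_n$ with tolerance $0$ and residual
$$e_n=\big(\varepsilon_n\chi(\hat z)/\mu_n,\ 0\big).\tag{13}$$
The vectors $\chi(\hat z)$ are bounded on $Z_0$. Let $d_n$ be the $M_n$-distance from $z_n$ to $\hat Z$, and apply Lemma 3.1 to a point $\hat z\in\hat Z$ that attains it. Let $(u_n',v_n')$ be the Euclidean projection of $z_n$ onto $Z_0$. By point 1, its distance from $z_n$ tends to $0$. Using (6) and (7), we get
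$$d_{n+1}^2\le d_n^2+C|\mu_{n+1}-\mu_n|-\frac{2\varepsilon_n}{\mu_n}\big(\psi(u_{n+1}')-\psi_*-o(1)\big).$$

Fix $\gamma>0$. If $n$ is large and $d_{n+1}\ge\gamma$, then $u_{n+1}'$ stays a fixed distance away from $\hat S$. By compactness of $S$, there is therefore $\gamma'>0$ such that, for large $n$,
$$d_{n+1}\ge\gamma\quad\Longrightarrow\quad d_{n+1}^2\le d_n^2+C|\mu_{n+1}-\mu_n|-\gamma'\varepsilon_n.$$
As $\sum_n\varepsilon_n=\infty$, we have $d_k<\gamma$ for infinitely many $k$. For any such large $k$, induction gives $d_n^2\le\gamma^2+C|\mu_n-\mu_k|$ for all $n\ge k$. Thus $\limsup_nd_n\le\gamma$, and $\gamma$ was arbitrary.

4) If $\sum_n\varepsilon_n<\infty$, the residuals (13) are summable. Lemma 3.2, applied with $\hat z$ a cluster point, then gives convergence. So assume $\sum_n\varepsilon_n=\infty$.

Fix a curve $z(\varepsilon)\to(u_*,v_*)$ as in point 1, and let $\hat u\in\hat S$. Take the subgradient inequalities for $f$, $\lambda(\varepsilon)g$ and $\mu(\varepsilon)h\circ A$ that (5) provides at $u(\varepsilon)$, and evaluate them at $\hat u$. Their three slacks are nonnegative and add up to $F_\varepsilon(\hat u)-V(\varepsilon)=\Delta(\varepsilon)$. Hence, with $\delta=C\Delta(\varepsilon)$ and $\xi$ as in (5),
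$$\nabla f(u(\varepsilon))\in\partial_\delta f(\hat u),\qquad\lambda(\varepsilon)\xi\in\partial_\delta(\lambda(\varepsilon)g)(\hat u),\qquad A\hat u\in\partial_\delta h^*(v(\varepsilon)).$$
So $\tilde z_n=\tilde z_n^+=(\hat u,v(\varepsilon_n))$ is a step with zero residual and tolerance $C\Delta(\varepsilon_n)$. These tolerances are summable by hypothesis. By Lemma 3.2, $\|z_n-(\hat u,v_*)\|_M$ converges for every $\hat u\in\hat S$.

Let $(u',v')$ and $(u'',v'')$ be cluster points. By point 3, $u',u''\in\hat S$. Subtracting the squared distances for $\hat u=u'$ and $\hat u=u''$ shows that $\langle M(u'-u'',0),z_n\rangle$ converges. It therefore has the same value at both cluster points:
$$(\alpha\mu)^{-1}\|u'-u''\|^2=\langle A(u'-u''),v'-v''\rangle.$$
The right side vanishes by the first identity in (7). Hence $u'=u''$. ∎

Two special cases lie outside the summability hypothesis of [1].

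- For $\varepsilon_n=1/(n+1)$ one has $\kappa=1$, and point 4 applies.
- For $\varepsilon_n=1/\log(n+2)$ one has $\kappa=\infty$, and point 2 applies.

## 4. Rotation and inexact proximal evaluations

Lemma 3.2 can also disprove convergence, since the iterates stay close to any sufficiently accurate inexact sequence, including one that rotates. Our model is the planar recursion
$$s_{n+1}=s_n-\alpha\mu_n\omega_nw_n,\qquad w_{n+1}=w_n+(\beta/\mu_n)\,\omega_n(2s_{n+1}-s_n).\tag{14}$$
This is algorithm (2) for the weak bilinear coupling $\omega_nsw$.

**Lemma 4.1.** *Let $\omega_n\ge0$, $\sum_n\omega_n=\infty$ and $\alpha\beta\sum_n\omega_n^2\le1/6$. If $s_0>0$ and $w_0=0$, then, for a structural constant $K$,*
$$|s_n|,|w_n|\le Ks_0,\qquad\limsup_ns_n\ge s_0/K,\qquad\liminf_ns_n\le-s_0/K.$$

*Proof.* Put $\vartheta_n=\sqrt{\alpha\beta}\,\omega_n$ and
$$\zeta_n=\frac{s_n}{\sqrt{\alpha\mu_n}}+iw_n\sqrt{\frac{\mu_n}\beta},\qquad\zeta_n^+=\frac{s_{n+1}}{\sqrt{\alpha\mu_n}}+iw_{n+1}\sqrt{\frac{\mu_n}\beta}.$$
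Recursion (14) reads $\zeta_n^+=(1+i\vartheta_n)\zeta_n-2i\vartheta_n^2\operatorname{Im}\zeta_n$. Therefore $|\zeta_n^+-e^{i\vartheta_n}\zeta_n|\le3\vartheta_n^2|\zeta_n|$.

With $\rho_n=\max(\mu_{n+1}/\mu_n,\mu_n/\mu_{n+1})^{1/2}$ we also have
$$\rho_n^{-1}|\zeta_n^+|\le|\zeta_{n+1}|\le\rho_n|\zeta_n^+|,\qquad|\zeta_{n+1}-\zeta_n^+|\le(\rho_n-1)|\zeta_n^+|.$$
Here $\sum_n3\vartheta_n^2\le1/2$ and $\prod_n\rho_n=\max(\mu/\mu_0,\mu_0/\mu)^{1/2}$. So $|\zeta_n|/|\zeta_0|$ lies between two positive structural constants.

Let $\Theta_n=\sum_{k<n}\vartheta_k$. The sequence $e^{-i\Theta_n}\zeta_n$ has summable increments, so it converges to a limit of modulus at least $c|\zeta_0|$. Since $\Theta_n\to\infty$ and $\vartheta_n\to0$, every point of the circle with that modulus is a cluster point of $\zeta_n$. ∎

We now embed this recursion in a problem of the form (1). Consider points $(\bar u_n,\bar v_n)$ and unit vectors $p_n\in\mathbb R^d$, $q_n\in\mathbb R^{d'}$ such that $\nabla f$ is constant on the line $\bar u_n+\mathbb Rp_n$. Put
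$$\omega_n=\langle Ap_n,q_n\rangle,\qquad j_n=\|(\bar u_{n+1},\bar v_{n+1},p_{n+1},q_{n+1})-(\bar u_n,\bar v_n,p_n,q_n)\|.$$
We require that, for some $\delta_n\ge0$ and all $|s|,|w|\le R$,
$$\operatorname{dist}\Big(-\nabla f(\bar u_n)-\mu_nA^T\bar v_n-\mu_nw(A^Tq_n-\omega_np_n),\ \partial_{\delta_n}(\lambda_ng)(\bar u_n+sp_n)\Big)\le\delta_n,\tag{15}$$
$$\operatorname{dist}\Big(A\bar u_n+s(Ap_n-\omega_nq_n),\ \partial_{\delta_n}h^*(\bar v_n+wq_n)\Big)\le\delta_n.\tag{16}$$

**Theorem 4.2.** *For each $R>0$ there is $\eta>0$, depending only on $R,\alpha,\beta,L,\|A\|,\mu$ and $\mu_0$, with the following property. Suppose that (15) and (16) hold, and that*
$$\omega_n\ge0,\qquad\sum_n\omega_n=\infty,\qquad\sum_n(\delta_n+\omega_n^2+j_n)\le\eta.\tag{17}$$
*Then $u_n$ fails to converge for all starting points in some open ball of $\mathbb R^{d+d'}$.*

*Proof.* Take $\eta\le1/(6\alpha\beta)$, and start (14) from $s_0=R/(3K)$, $w_0=0$. By Lemma 4.1, the numbers $s_n$, $w_n$ and $2s_{n+1}-s_n$ lie in $[-R,R]$. Define
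$$\tilde z_n=(\bar u_n+s_np_n,\ \bar v_n+w_nq_n),\qquad\tilde z_n^+=(\bar u_n+s_{n+1}p_n,\ \bar v_n+w_{n+1}q_n).$$
Use (15) with $(s,w)=(s_{n+1},w_n)$, and (16) with $(s,w)=(2s_{n+1}-s_n,w_{n+1})$. In view of (14), these give the two relations (8), with tolerance $\delta_n$ and $\|e_n\|\le C\delta_n$. Moreover, $\|\tilde z_{n+1}-\tilde z_n^+\|\le2(1+R)j_n$.

If $\eta$ is small and $\|z_0-\tilde z_0\|<\eta$, then (11) gives $\|z_n-\tilde z_n\|\le s_0/(2K)$ for all $n$. Thus $\langle u_n-\bar u_n,p_n\rangle$ stays within $s_0/(2K)$ of $s_n$. It therefore has a positive upper limit and a negative lower limit. Since $\bar u_n$ and $p_n$ converge, $u_n$ does not. ∎

## 5. Counterexamples

### 5.1. A semialgebraic problem for every intermediate schedule

**Theorem 5.1.** *Let a schedule (4) satisfy $1<\kappa<\infty$. Let $r\in(1,\kappa)$ be rational, and let $\alpha\beta<1$. There is a semialgebraic problem of order $r$, with $d=3$, $d'=2$, $\|A\|=1$, $f$ linear and $g,h$ finite and Lipschitz, such that:*

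1. *each $F_{\varepsilon_n}$ has a unique minimizer, and these minimizers converge;*
2. *$u_n$ fails to converge for a nonempty open set of starting points.*

*Proof.* Choose a rational $m$ with $(\kappa+r)/2<m<\kappa$. Then $m>r$, and
$$\sum_n\varepsilon_n^m=\infty,\qquad\sum_n\varepsilon_n^{2m-r}<\infty.\tag{18}$$
For $u=(x,s,y)$ define the convex, Lipschitz, semialgebraic function
$$G(u)=\max_{0\le t\le1}\big\{t|x|-t^r+|y-t^ms|\big\}.$$
Choose $k_1,k_2$ such that $\gamma=ak_1+bk_2$ is positive and small, and set
$$f(u)=(\lambda k_1+\mu k_2)x,\quad g(u)=G(u)-k_1x,\quad Au=(x,y),\quad h(x,y)=|y|-k_2x.$$
Condition (3) holds with a sufficiently small $L>0$.

*The minimizers.* We have
$$F_\varepsilon(u)=\lambda(\varepsilon)\big(G(u)-\tau x\big)+\mu(\varepsilon)|y|,\qquad\tau=\tau(\varepsilon)=\gamma\varepsilon/\lambda(\varepsilon).$$
The function $\tau(\varepsilon)$ is increasing, and we take $\gamma$ so small that $\tau(\varepsilon_0)\le1/2$.

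For $\varepsilon=0$ the cost is nonnegative. It vanishes exactly when $y=0$ and $t|x|+t^m|s|\le t^r$ on $[0,1]$. Thus $S=\{0\}\times[-1,1]\times\{0\}$. Saddle points exist because all functions are finite, and $D$ is contained in $\operatorname{dom}h^*=\{-k_2\}\times[-1,1]$. So the standing assumptions hold.

For $\varepsilon>0$, the choice $t=\tau$ gives
$$G(u)-\tau x\ge-\tau^r+\tau(|x|-x)+|y-\tau^ms|,$$
and the left side equals $-\tau^r$ at $(r\tau^{r-1},0,0)$. Every minimizer therefore has $y=s=0$ and $x\ge0$, and $t=\tau$ must maximize $tx-t^r$. This forces $x=r\tau^{r-1}$, which proves point 1. Also $V(\varepsilon)=-\lambda(\varepsilon)\tau^r$, so the order is $r$.

*Approximate subgradients.* Let $B(t,\tau)=t^r-\tau^r-r\tau^{r-1}(t-\tau)$. The function $B(\cdot,1)$ is positive except for a double zero at $1$, and it grows like $t^r$. By homogeneity there is $c_r>0$ such that
$$B(t,\tau)\ge c_r\tau^{r-2}(t-\tau)^2\quad(0\le t\le2\tau),\qquad B(t,\tau)\ge c_rt^r\quad(t\ge2\tau).$$
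At a point $u=(r\tau^{r-1},s,\tau^ms)$ with $|s|\le c_r$,
$$G(u)=(r-1)\tau^r+\max_{0\le t\le1}\big\{|s|\,|t^m-\tau^m|-B(t,\tau)\big\}.$$
For $t\ge2\tau$ the expression in braces is nonpositive. For $t\le2\tau$ it is at most
$$C\tau^{m-1}|t-\tau|-c_r\tau^{r-2}(t-\tau)^2\le C\tau^{2m-r}.$$
For $|\rho|\le1$, the affine function $(x',s',y')\mapsto\tau x'-\tau^r+\rho(y'-\tau^ms')$ lies below $G$ and equals $(r-1)\tau^r$ at $u$. Consequently
$$(\tau,-\rho\tau^m,\rho)\in\partial_{C\tau^{2m-r}}G(u)\qquad(|\rho|\le1).\tag{19}$$

*Rotation.* Put $\tau_n=\tau(\varepsilon_n)$ and $N_n=(1+\tau_n^{2m})^{1/2}$, and take
$$\bar u_n=(r\tau_n^{r-1},0,0),\quad\bar v_n=(-k_2,0),\quad p_n=(0,1,\tau_n^m)/N_n,\quad q_n=(0,1).$$
Then
$$\omega_n=\tau_n^m/N_n,\qquad Ap_n=\omega_nq_n,\qquad A^Tq_n-\omega_np_n=(0,-\tau_n^m,1)/N_n^2.$$
Let $R=\min(1,c_r,\inf_n\lambda_n/\mu_n)$. The vector in (15) equals
$$\lambda_n(\tau_n-k_1,\ -\rho\tau_n^m,\ \rho),\qquad\rho=-\frac{\mu_nw}{\lambda_nN_n^2}\in[-1,1].$$
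By (19), condition (15) holds with $\delta_n=C\tau_n^{2m-r}$, where $C$ does not depend on $\gamma$. The vector in (16) is $(r\tau_n^{r-1},0)$. It belongs to $\partial h^*(-k_2,w)$, because $h^*$ is the indicator function of $\{-k_2\}\times[-1,1]$.

The ratio $\tau_n/(\gamma\varepsilon_n)=1/\lambda_n$ is bounded above and below. By (18), $\sum_n\omega_n=\infty$ and $\sum_n(\delta_n+\omega_n^2)\le C\gamma^{2m-r}$. Since $\tau_n$ is monotone, $\sum_nj_n\le C\gamma^{r-1}$. The number $\eta$ of Theorem 4.2 does not depend on $\gamma$, so (17) holds for small $\gamma$. This proves point 2. ∎

Theorem 5.1 shows that the exponent $r$ in point 4 of Theorem 3.3 cannot be increased. If $(a,b)$ is not parallel to $(\lambda,\mu)$, we may also arrange $\lambda k_1+\mu k_2=0$. Then $f=0$, so the failure already occurs in the continuation version of the Chambolle–Pock algorithm [16].

### 5.2. Least squares with a group lasso penalty

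The rotation does not require a specially designed penalty. For $u=(x_1,\dots,x_6)$ write $U_1=x_1+x_3$ and $U_2=x_2+x_4$, and let
$$\begin{aligned}f(u)&=\tfrac12\big[(U_1-3)^2+(U_1+U_2-2)^2+(x_5-2)^2+(x_6-1)^2\big],\\ g(u)&=\|(x_1,x_2)\|+\|(x_3,x_4)\|+|x_5|+|x_6|.\end{aligned}$$
Let $Q(y)=2y_1y_3-y_2^2$, and let $\mathcal K=\{y\in\mathbb R^3:y_1,y_3\ge0,\ Q(y)\ge0\}$. This is the rotated second-order cone, which is self-dual. We impose the two constraints
$$\big(1\pm(x_2-x_4),\ x_5-1,\ x_6-1\big)\in\mathcal K.$$
In the notation of (1),
$$Au=\big((x_2-x_4,x_5,x_6),\ (x_4-x_2,x_5,x_6)\big),$$
and $h$ is the indicator function of $(\mathcal K-y^0)^2$, where $y^0=(1,-1,-1)$. Both proximal maps in (2) have closed forms. The cost is coercive and the constraints are strictly feasible, so the standing assumptions hold.

**Theorem 5.2.** *For this problem take $\lambda_n=1+\varepsilon_n$, $\mu_n=1$, and any step lengths satisfying (3). There is $\eta'>0$ such that both conclusions of Theorem 5.1 hold for every schedule with*
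$$\sum_n\varepsilon_n^3=\infty,\qquad\sum_n\varepsilon_n^4\le\eta'.$$
*In particular, they hold for $\varepsilon_n=\varepsilon_0(n+1)^{-1/3}$ when $\varepsilon_0$ is small.*

*Proof.* *The minimizers.* By the implicit function theorem, the equations
$$(2U_1+U_2-5,\ U_1+U_2-2)+(1+\varepsilon)\nu=0,\qquad\nu=U/\|U\|,$$
have a smooth solution $U(\varepsilon)$ with $U(0)=(2,0)$. Differentiation gives $U'(0)=(-3/4,1/2)$, so $\nu_2=\varepsilon/4+O(\varepsilon^2)$. Similarly, the equation $t(2+\varepsilon+t^2/2)=-\varepsilon$ has a smooth solution $t=-\varepsilon/2+O(\varepsilon^2)$. Put
$$k=(1,t,t^2/2),\qquad\ell=(t^2/2,-t,1),\qquad\rho=(1+\varepsilon+t^2/2)/2,$$
$$\bar u=(U/2,\ U/2,\ 1+t,\ 1+t^2/2),\qquad\bar v=-\rho(\ell,\ell).$$
Then $k,\ell\in\mathcal K$ and $\langle k,\ell\rangle=0$. Direct substitution gives
$$A\bar u+(y^0,y^0)=(k,k),\qquad-\nabla f(\bar u)-A^T\bar v=(1+\varepsilon)(\nu,\nu,1,1).$$
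Hence $(\bar u,\bar v)\in Z_\varepsilon$.

All minimizers share the same $(U,x_5,x_6)$, since $f$ is strictly convex in these variables. They therefore share the value of $g$, so both two-dimensional groups are nonnegative multiples of $\nu$. For small $\varepsilon>0$ we have $t\ne0$, and the constraints force $x_2=x_4$. As $\nu_2\ne0$, the two groups are equal. So $\bar u$ is the only minimizer, and it converges as $\varepsilon\to0$.

*Rotation.* Let $\hat\ell=\ell/\|\ell\|$ and $R=1/2$, and take
$$p=(\nu,-\nu,0,0)/\sqrt2,\qquad q=(\hat\ell,-\hat\ell)/\sqrt2.$$
The gradient of $f$ is constant along $p$. Since $\hat\ell_1=\varepsilon^2/8+O(\varepsilon^3)$,
$$\omega=\langle Ap,q\rangle=2\nu_2\hat\ell_1=\varepsilon^3/16+O(\varepsilon^4).$$
We verify (15) and (16) with $\delta=O(\varepsilon^4)$.

The vector in (15) is
$$(1+\varepsilon)(\nu,\nu,1,1)-w(\xi,-\xi,0,0),\qquad\xi=\sqrt2\,\hat\ell_1\big((0,1)-\nu_2\nu\big).$$
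Here $\xi\perp\nu$ and $\|\xi\|=O(\varepsilon^2)$. Multiplying the first two blocks by a factor $1-O(\varepsilon^4)$ gives them norm $1+\varepsilon$. The resulting vector defines a linear function below $(1+\varepsilon)g$. The two groups of $\bar u+sp$ are positive multiples of $\nu$, and its last two coordinates are positive. So the gap between these two functions at $\bar u+sp$ is $O(\varepsilon^4)$. This proves (15).

After the shift by $(y^0,y^0)$, the vector in (16) is
$$(k+y,\ k-y),\qquad y=\sqrt2\,s\,\nu_2\big((1,0,0)-\hat\ell_1\hat\ell\big)\perp\ell.$$
We have $Q(k)=0$, $\nabla Q(k)=2\ell$ and $Q(1,0,0)=0$. It follows that
$$Q(k\pm y)=Q(y)=O(\nu_2^2\hat\ell_1)=O(\varepsilon^4).$$
For small $\varepsilon$ the first coordinate of $k\pm y$ is at least $1/2$. Adding $|Q(y)|$ to the third coordinate therefore gives points $k_\pm\in\mathcal K$, with $\langle k_\pm,\ell\rangle=|Q(y)|$.

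Both blocks of $v=\bar v+wq$ are bounded negative multiples of $\ell$, so $h^*(v)=-\langle(y^0,y^0),v\rangle$. Thus $(k_+-y^0,k_--y^0)\in\partial_\delta h^*(v)$ with $\delta=-\langle(k_+,k_-),v\rangle=O(\varepsilon^4)$. This proves (16).

Now set $\varepsilon=\varepsilon_n$. All the data depend smoothly on $\varepsilon$, so $\sum_nj_n\le C\varepsilon_0\le C(\eta')^{1/4}$. Hence (17) holds for small $\eta'$, and Theorem 4.2 applies. ∎

### 5.3. General convex data and the classification

Without semialgebraicity, the additional safe schedules found in Section 3 are lost.

**Theorem 5.3.** *For every schedule (4) with $\sum_n\varepsilon_n=\infty$, there are a problem with $d=2$, $d'=1$ and linear $g,h$, step lengths satisfying (3), and a starting point for which $u_n$ does not converge.*

*Proof.* Write $u=(x,s)$ and $\phi(t)=\frac12\max(t,0)^2$. Define
$$W_0=\phi(|s|-1)+\phi(-x),\qquad W_j=\phi\big(x-4^{-j}(2+(-1)^js)\big)\quad(j\ge1).$$
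These functions are convex. Their gradients are $2$-Lipschitz and vanish at $0$. For weights $0<\gamma_j\le2^{-j-2}$, the function $\Phi=\sum_j\gamma_jW_j$ has a $1$-Lipschitz gradient and minimizer set $\{0\}\times[-1,1]$.

Choose $k_1,k_2$ with $ak_1+bk_2=1$, and set
$$f=\Phi+(\lambda k_1+\mu k_2)x,\qquad g=-k_1x,\qquad Au=x,\qquad h(x)=-k_2x.$$
Then $F_0=\Phi$, $\psi=-x$ and $D=\{-k_2\}$. With $\alpha=1$, $\beta=1/4$, $u_0=0$ and $v_0=-k_2$, the algorithm becomes
$$u_{n+1}=u_n-\nabla\Phi(u_n)+(\varepsilon_n,0).$$

We choose the weights inductively. Given $\gamma_0,\dots,\gamma_k$ with $k\ge1$, replace $\Phi$ by its partial sum up to $k$. This is a semialgebraic problem with
$$S=\{|s|\le1,\ 0\le x\le4^{-k}(2+(-1)^ks)\},\qquad\hat S=\{(3\cdot4^{-k},(-1)^k)\}.$$
By points 1 and 3 of Theorem 3.3, there is $n_k\ge k$ with $(-1)^ks_{n_k}>1/2$.

Only finitely many steps are involved, and $\|\nabla W_j(u)\|\le2\|u\|$. So there is $\eta_k>0$ such that this inequality persists for the full sum whenever $\sum_{j>k}\gamma_j\le\eta_k$. Taking $\gamma_j\le2^{-j-2}\min(1,\eta_1,\dots,\eta_{j-1})$ preserves all these inequalities. Hence $s_n$ does not converge. ∎

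**Theorem 5.4.** *Under the standing assumptions, a schedule (4) is safe for all problems if and only if $\sum_n\varepsilon_n<\infty$. It is safe for all semialgebraic problems if and only if $\kappa\le1$ or $\kappa=\infty$.*

*Proof.* The first statement combines [1, Theorem 3.5] with Theorem 5.3. The second combines Theorems 3.3 and 5.1. ∎

## 6. Conclusions

For monotone schedules along a line, the summability hypothesis of Loris and Rebegoldi is necessary as well as sufficient if all convex problems are allowed. On semialgebraic problems with a nonempty bounded set of saddle points, convergence is guaranteed exactly when $\kappa\le1$ or $\kappa=\infty$. For power laws $\varepsilon_n=(n+1)^{-\theta}$, this moves the threshold only from $\theta>1$ to $\theta\ge1$. Below it, even uniqueness and convergence of the intermediate minimizers do not ensure that the iterates converge.

Three questions remain open here. For problems of a fixed order $r$, we have not decided the borderline case $\kappa=r$ with $\sum_n\varepsilon_n^r=\infty$. We have not classified schedules whose two parameters do not move along a line. Finally, we do not know whether persistent rotation can occur in the total variation models of [1, Section 5].
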